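# A SHARP SARD THEOREM FOR VARIATIONAL SETS OF MULTIVALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at how many values the variational sets of Khanh and Tuan can fail to be the whole space, for an arbitrary multivalued mapping from a separable normed space to $\mathbb R^p$. Call $v$ a critical direction of order $m$ if the $m$th-order variational set of type 1 along $(v,0,\dots,0)$ is not $\mathbb R^p$. We prove that, at almost every value, the critical directions of all orders form a set of $(p-1)$-dimensional Hausdorff measure zero. For $p=2$, almost every value has no critical direction. The result is sharp in terms of Hausdorff dimension: the exceptional values, which at first order lie on countably many Lipschitz hypersurfaces, can have dimension $p$ at second order. Geometrically, the points of a planar set that are accessible from outside by a straight power cusp form a null set, although quadratic cusps already allow this set to have dimension two.

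**Key words.** variational sets, multivalued mappings, Sard theorem, critical values, second-order tangent sets, Nikodym sets, Hausdorff dimension

**AMS subject classifications.** 49J53, 28A75, 28A78, 42B25, 90C46

## 1. Introduction

A necessary optimality condition usually says that an approximation of a mapping misses some open set. Such a condition can hold only where the approximation is not the whole space. For derivatives of sufficiently smooth mappings, Sard's theorem [17] confines this to a null set of values. Smoothness cannot simply be dropped [18], and Ioffe's multivalued version [10] replaces it by tameness. Khanh and Tuan [11] introduced approximations of every order, called variational sets, which contain the images of the corresponding contingent derivatives. We ask whether these sets are large enough to obey Sard's theorem with no assumption on the mapping, and how large the set of exceptional values can be.

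At first order the answer is essentially classical. A deficient variational set leaves an empty cone at the value, and the vertices of such cones lie on countably many Lipschitz hypersurfaces [16, Chapter IX]. At higher orders the cone shrinks to a cusp. It has density zero at its tip, and its direction may vary arbitrarily with the value, so neither the density theorem nor Fubini's theorem applies. One might even expect a negative answer: Nikodym [14] constructed a planar set of positive measure in which every point lies on a line that meets the set nowhere else.

We show that the answer is positive for mappings from a separable space to $\mathbb R^p$, in the following sense. At almost every value, the directions along which a variational set of some order is deficient form an $\mathcal H^{p-1}$-null set (Theorem 3.3). The separation relations of [11] involve hypersurfaces of directions, so this is the threshold relevant to them. In the plane it leaves no exceptional direction at all. We then show that, already at second order, the exceptional values can have full Hausdorff dimension (Theorem 3.5). For this we construct a compact planar set $E$ of dimension two which shares a property of the parabola: through each $z\in E$ passes a line $\ell_z$ such that
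$$\operatorname{dist}(z',\ell_z)\ge |z'-z|^2\qquad\text{for all } z'\in E .$$
These two results settle the question at second order in the plane. Remark 4.2 states what remains open beyond that case.

The proof of Theorem 3.3 belongs to the $L^2$ theory of line averages developed by Córdoba [5] and Falconer [7], and uses a dyadic form of the Brezis–Gallouet argument [2]. That theory loses a logarithm of the resolution. We recover it by averaging over a logarithmic number of scales, which a cusp of finite order permits. The closest result known to us is that of Dąbrowski, Goering and Orponen [6]: if each point of a planar set lies on an $s$-dimensional family of lines avoiding the rest of the set, then the set has dimension at most $2-s$. It gives no information when there is one line per point. Nikodym sets for families of curves are studied in [3].

The set $E$ is related to the minimal distance problem for finite families of incident point–line pairs. Its exponent was bounded by Cohen, Pohoata and Zakharov [4] and shown to be sharp by Pohoata [15], following [9, 12]. We borrow the tangent-to-a-parabola mechanism of [9, 15], the use of digits as coordinates from Behrend [1], and the self-affine viewpoint of [12]. The new ingredient is a staggered arrangement of digits, which gives quadratic separation at all scales simultaneously with an arbitrarily small loss of dimension.

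Section 2 defines critical values and treats the cases that reduce to first order. Section 3 contains the two theorems, and Section 4 their consequences and some comparisons.

Throughout, $X$ is a separable normed space, $Y=\mathbb R^p$ with $p\ge2$, and $F:X\to2^Y$ is arbitrary. We write $F(U)=\bigcup_{x\in U}F(x)$ and $F^{-1}(y)=\{x\mid y\in F(x)\}$. For a closed convex cone $C\neq Y$ with nonempty interior, put $F_+(x)=F(x)+C$ and $C(u)=\operatorname{cone}(C+u)$. Also $\operatorname{cone}_+Q=\{\lambda q\mid\lambda>0,\ q\in Q\}$. The symbols $\mathcal L^p$, $\mathcal H^s$, $\mathcal H^s_\infty$ and $\dim$ denote Lebesgue measure, Hausdorff measure, Hausdorff content and Hausdorff dimension. The ball $B(x,r)$ is closed, and $A_r$ is the open $r$-neighborhood of $A$. The letter $c$ denotes positive constants that may change from line to line.

We use three standard facts.

**(F)** *Frostman's lemma* [13, Theorem 8.8]. A compact set $\Gamma\subseteq\mathbb R^n$ with $\mathcal H^s_\infty(\Gamma)\ge\varepsilon>0$ carries a probability measure $\sigma$ with $\sigma(B(x,r))\le\Lambda r^s$ for all $x,r$, where $\Lambda$ depends only on $n,s,\varepsilon$.

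**(M)** *Marstrand's inequality* [8, Corollary 7.12]. If the vertical sections of $E\subseteq\mathbb R^2$ over all points of a nonempty set $T\subseteq\mathbb R$ have dimension at least $\tau$, then $\dim E\ge\dim T+\tau$.

**(D)** The numbers in $[0,1]$ whose $j$th digit in base $M$ belongs to a prescribed set of $N_j\ge1$ digits, for every $j$, form a set of dimension at least $\liminf_n (n\log M)^{-1}\sum_{j\le n}\log N_j$. This is the mass distribution principle for the uniform product measure.

## 2. Critical values of variational sets

Upper limits below are sequential Painlevé–Kuratowski limits.

DEFINITION 2.1 [11]. *Let $y_0\in F(x_0)$, $m\ge1$ and $v_1,\dots,v_{m-1}\in Y$. The $m$th-order variational set of type 1 is*
$$V^m(F,x_0,y_0,v_1,\dots,v_{m-1})=\limsup_{x\to x_0,\ t\to0^+}\frac1{t^m}\Big(F(x)-y_0-\sum_{i=1}^{m-1}t^iv_i\Big).$$
*That of type 2 is*
$$W^m(F,x_0,y_0,v_1,\dots,v_{m-1})=\limsup_{x\to x_0,\ t\to0^+}\frac1{t^{m-1}}\Big(\operatorname{cone}_+(F(x)-y_0)-\sum_{i=1}^{m-1}t^{i-1}v_i\Big).$$

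For $k<m$ and $\mathbf v=(v_1,\dots,v_k)\in Y^k$, put $\gamma_{\mathbf v}(t)=\sum_{i\le k}t^iv_i$. We write $V^m(F,x_0,y_0,\mathbf v)$ for the variational set in which $v_{k+1}=\dots=v_{m-1}=0$.

*Remark* 2.1. The following properties are immediate from the definition.

(i) The set $V^m(F,x_0,y_0,\mathbf v)$ is closed. A vector $w$ lies outside it if and only if there are a neighborhood $U$ of $x_0$ and $\varepsilon>0$ such that
$$\operatorname{dist}\big(y_0+\gamma_{\mathbf v}(t)+t^mw,\ F(U)\big)\ge\varepsilon t^m\qquad(0<t\le\varepsilon).\tag{2.1}$$

(ii) For $v\in Y$ and $\lambda>0$ we have $V^m(F,x_0,y_0,\lambda v)=\lambda^mV^m(F,x_0,y_0,v)$.

(iii) We have $V^m(F,x_0,y_0,0)=V^1(F,x_0,y_0)\subseteq W^1(F,x_0,y_0)$. If $m\geq 2$ and $v\notin V^1(F,x_0,y_0)$, then $V^m(F,x_0,y_0,v)=\emptyset$.

DEFINITION 2.2. *For $1\le k<m$, let*
$$\operatorname{Cr}^m_k(F,y_0)=\{\mathbf v\in Y^k\mid V^m(F,x_0,y_0,\mathbf v)\ne Y\ \text{for some }x_0\in F^{-1}(y_0)\}.$$
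*The elements of $\operatorname{Cr}^m_1(F,y_0)$ are the critical directions of order $m$ at $y_0$. We call $y_0$ a critical value of order $m\ge2$ if*
$$\mathcal H^{p-1}\big(\operatorname{Cr}^m_1(F,y_0)\big)>0,$$
*and a critical value of order one if $V^1(F,x_0,y_0)\neq Y$ for some $x_0\in F^{-1}(y_0)$.*

*Remark* 2.2. By Remark 2.1, a nonempty set $\operatorname{Cr}^m_1(F,y_0)$ contains an open ray. Indeed, if it contains $0$, then it contains every vector outside some $V^1(F,x_0,y_0)\neq Y$. Hence, for $p=2$, a value is critical of order $m\ge 2$ as soon as it has one critical direction of that order.

EXAMPLE 2.1. *Let $F$ be the identity restricted to $\{(s,y)\in\mathbb R^2\mid s\le0\text{ or }|y|\ge s^2\}$. Then*
$$V^1(F,0,0)=\mathbb R^2,\qquad V^2(F,0,0,(1,0))=\{(w^1,w^2)\mid |w^2|\ge1\}.$$
*So the origin is a critical value of order two but not of order one.*

Several cases of our question reduce to the classical argument with cones.

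PROPOSITION 2.3. *Each of the following sets is contained in a countable union of Lipschitz hypersurfaces:*

(i) *the critical values of $F$ of order one;*

(ii) *the values at which some variational set of $F$ of type 2, of any order, differs from $Y$;*

(iii) *the values of $F_+$ at which some variational set of $F_+$ of type 1, of any order, differs from $Y$.*

*Proof.* Put $H=F$ in (i) and (ii), and $H=F_+$ in (iii). We claim that each value $y_0$ in question admits an open set $U$, a nonempty open set $O\subseteq Y$ and $\varepsilon>0$ such that
$$y_0\in H(U),\qquad (y_0+tO)\cap H(U)=\emptyset\quad(0<t<\varepsilon).\tag{2.2}$$
In (i) this follows from (2.1). In (ii), suppose that $w\notin W^m$. For a suitable $U$ and any one sufficiently small $t>0$, the set $\operatorname{cone}_+(F(U)-y_0)$ misses a neighborhood $O$ of $\sum_{i<m}t^{i-1}v_i+t^{m-1}w$. This gives (2.2). In (iii), (2.1) shows that $y_0\notin\operatorname{int}F_+(U)$ for some $U$, and we take $O=-\operatorname{int}C$.

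We may take $U$ from a countable base, $\varepsilon$ rational, and $O$ a rational open ball whose closure omits $0$. For each such choice, split the set of points satisfying (2.2) into countably many pieces of diameter less than $\varepsilon\operatorname{dist}(0,O)$. Differences of points in one piece avoid the open cones $\pm\operatorname{cone}_+O$. Each piece therefore lies on a Lipschitz graph. □

The remaining case is that of type 1 sets of order at least two for a general mapping.

## 3. Main results

Fix $1\le k<m$ and $w\in Y$, and identify $Y^k$ with $\mathbb R^n$, where $n=pk$. Given $R,\Lambda\ge1$, let $\mathcal M$ be the set of Borel probability measures $\sigma$ on $B(0,R)\subseteq\mathbb R^n$ satisfying
$$\sigma(B(\mathbf v,r))\le\Lambda r^{n-1}\qquad\text{for all }\mathbf v\text{ and all }r>0.$$
Put $r_j=2^{-j}$, and let $\phi_j$ be the uniform probability density on $B(0,r_j)\subseteq\mathbb R^n$.

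LEMMA 3.1. *Let $f$ be a bounded real Borel function on $Y$ with bounded support. Let $0<a<b\le1$, let $J=\log(b/a)$, and let $I\ge1$ be an integer. Put*
$$u(y,\mathbf v)=\frac1J\int_a^bf\big(y+\gamma_{\mathbf v}(t)+t^mw\big)\,\frac{dt}t .$$
*There is a Borel function $g\geq 0$ on $Y$ such that*
$$\Big|\int u(y,\mathbf v)\,(\sigma*\phi_I)(\mathbf v)\,d\mathbf v\Big|\le g(y)\qquad(y\in Y,\ \sigma\in\mathcal M)$$
*and*
$$\|g\|_2^2\le c\Big(1+\frac IJ\Big)\|f\|_2^2 ,$$
*where $c$ depends only on $p,k,R,\Lambda$.*

*Proof.* For $\sigma\in\mathcal M$ and $0\le j\le I$, let $\rho_j=\sigma*\phi_I*\dots*\phi_j$. This is a probability density supported in $B:=B(0,R+2)$. Since $\sigma*\phi_j\le c/r_j$, we have $\rho_j\le c/r_j$, and hence $\|\rho_j\|_2^2\le c/r_j$.

For $1\le j\le I$ define
$$\omega_j(y)^2=\int\phi_{j-1}(\mathbf h)\int_B|u(y,\mathbf v+\mathbf h)-u(y,\mathbf v)|^2\,d\mathbf v\,d\mathbf h .$$
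As $\rho_{j-1}=\rho_j*\phi_{j-1}$, the Cauchy–Schwarz inequality gives
$$\Big|\int u(y,\cdot)(\rho_{j-1}-\rho_j)\Big|\le c\,r_j^{-1/2}\omega_j(y).$$
Summing over $j$ and applying the same inequality again, we obtain
$$\Big|\int u(y,\cdot)\rho_I\Big|^2\le c\int_Bu(y,\mathbf v)^2\,d\mathbf v+cI\sum_{j=1}^Ir_j^{-1}\omega_j(y)^2=:g(y)^2 .$$
The right-hand side does not depend on $\sigma$. Each $u(\cdot,\mathbf v)$ is an average of translates of $f$, so the first term has integral at most $c\|f\|_2^2$. It remains to show that
$$\sum_jr_j^{-1}\|\omega_j\|_2^2\le\frac cJ\|f\|_2^2.\tag{3.1}$$

The Fourier transform of $u(\cdot,\mathbf v)$ is $\hat f(\xi)\mu(\xi,\mathbf v)$, where
$$\mu(\xi,\mathbf v)=\frac1J\int_a^be^{i\langle\xi,\gamma_{\mathbf v}(t)+t^mw\rangle}\frac{dt}t .$$
Fix $\xi\ne0$ and $|\mathbf h|\le r_{j-1}$. Choose orthonormal coordinates in $\mathbb R^n$, the first of which is $\tau=\langle\xi,v_1\rangle/|\xi|$. With the other coordinates fixed,
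$$\mu(\xi,\mathbf v+\mathbf h)-\mu(\xi,\mathbf v)=\int_a^be^{i|\xi|\tau t}\psi(t)\,dt ,$$
where $\psi$ does not depend on $\tau$. Since $|\gamma_{\mathbf h}(t)|\le k|\mathbf h|t$ for $t\le1$,
$$|\psi(t)|=\frac{|e^{i\langle\xi,\gamma_{\mathbf h}(t)\rangle}-1|}{Jt}\le\frac{c\min\{1,|\xi|r_jt\}}{Jt}.$$
By Plancherel's theorem in $\tau$, the squared difference has integral $2\pi|\xi|^{-1}\int_a^b|\psi|^2$ over $\tau\in\mathbb R$. On $B$ the other coordinates are bounded. Therefore
$$r_j^{-1}\int_B|\mu(\xi,\mathbf v+\mathbf h)-\mu(\xi,\mathbf v)|^2d\mathbf v\le\frac c{J^2}\int_a^b\min\Big\{|\xi|r_jt,\frac1{|\xi|r_jt}\Big\}\frac{dt}t .$$
Average this over $\mathbf h$ and sum over $j$. The minima sum to at most $4$, so the total is at most $c/J$, uniformly in $\xi$. Plancherel's theorem in $y$ now gives (3.1). □

In the next proof the cusp keeps the ratio $I/J$ bounded.

PROPOSITION 3.2. *Let $E\subseteq Y$ be compact, $R\ge1$ and $0<\varepsilon\le1$. For $y\in E$ put*
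$$\Gamma(y)=\{\mathbf v\in B(0,R)\mid \operatorname{dist}(y+\gamma_{\mathbf v}(t)+t^mw,E)\ge\varepsilon t^m\ \text{ for }0<t\le\varepsilon\},$$
*and let $A=\{y\in E\mid\mathcal H^{n-1}_\infty(\Gamma(y))\ge\varepsilon\}$. There are $c,\beta>0$ such that*
$$\mathcal L^p(A_r)\le c\,(\log(1/r))^{-\beta}$$
*for all small $r>0$. In particular, $A$ is a null set.*

*Proof.* Each $\Gamma(y)$ is compact. By (F), there is one $\Lambda$ such that $\Gamma(y)$ carries a measure in $\mathcal M$ for every $y\in A$. For small $r$ choose
$$a=r^4,\qquad b=r^2,\qquad\delta=r^{4m+1},\qquad I=\lceil\log_2(1/\delta)\rceil .$$
Then $I/J$ is bounded independently of $r$. Apply Lemma 3.1 to the indicator function $f$ of $A_r\setminus A_\delta$.

Let $y\in A_\delta$. Take $y_0\in A$ with $|y-y_0|<\delta$, and take $\sigma\in\mathcal M$ carried by $\Gamma(y_0)$. Every $\mathbf v$ in the support of $\sigma*\phi_I$ is within $\delta$ of $\Gamma(y_0)$. For such $\mathbf v$ and $a\le t\le b$, the point $z=y+\gamma_{\mathbf v}(t)+t^mw$ satisfies
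$$\operatorname{dist}(z,A)\ge\varepsilon r^{4m}-(k+1)\delta\ge\delta$$
and
$$|z-y_0|\le\delta+\big(k(R+1)+|w|\big)r^2<r,$$
provided $r$ is below a threshold independent of $y$. Thus $f(z)=1$, so $u(y,\mathbf v)=1$ and $g(y)\ge1$. It follows that
$$\mathcal L^p(A_\delta)\le\|g\|_2^2\le c\big(\mathcal L^p(A_r)-\mathcal L^p(A_\delta)\big).$$
Hence replacing $r$ by $r^{4m+1}$ multiplies $\mathcal L^p(A_r)$ by at most $c/(1+c)<1$. Iteration and monotonicity in $r$ give the estimate. □

THEOREM 3.3. *Let $X$ be separable and let $F:X\to2^{\mathbb R^p}$ be arbitrary. For almost every $y_0\in\mathbb R^p$,*
$$\mathcal H^{pk-1}\big(\operatorname{Cr}^m_k(F,y_0)\big)=0\qquad\text{for all }1\le k<m .$$
*In particular, the critical values of $F$ of all orders form a Lebesgue null set.*

*Proof.* It suffices to treat one pair $(k,m)$. Let $\mathcal U$ be a countable base of $X$. For $U\in\mathcal U$, $w\in\mathbb Q^p$ and $j\in\mathbb N$, apply Proposition 3.2 with
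$$E=\operatorname{cl}F(U)\cap B(0,j),\qquad R=j,\qquad\varepsilon=1/j .$$
Let $N$ be the union of the resulting null sets $A$, and let $y_0\notin N$.

For $U$ with $y_0\in F(U)$, let $\Gamma_{U,w,j}$ be the set of $\mathbf v\in B(0,j)$ satisfying (2.1) with $\varepsilon=1/j$. These sets increase with $j$. When $j\ge|y_0|$, the set $\Gamma_{U,w,j}$ is contained in the corresponding $\Gamma(y_0)$, so its content $\mathcal H^{n-1}_\infty$ is less than $1/j$. Consequently every $\Gamma_{U,w,j}$ has content zero, and thus $\mathcal H^{n-1}$-measure zero.

A closed proper subset of $Y$ omits a rational vector. By Remark 2.1(i), the countably many sets $\Gamma_{U,w,j}$ therefore cover $\operatorname{Cr}^m_k(F,y_0)$. The last assertion follows by taking $k=1$ and using Proposition 2.3(i). □

We turn to sharpness. Points of the plane are now written $z=(s,y)$.

LEMMA 3.4. *For every $\tau<2$ there are a compact set $E\subseteq[0,1]^2$ with $\dim E>\tau$, a function $\theta:E\to[0,1]$, and constants $c>0$ and $0<\eta<1$ such that*
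$$|y'-y-\theta(z)(s'-s)|\ge c\,|s'-s|^{2-\eta}\tag{3.2}$$
*for all $z=(s,y)$ and $z'=(s',y')$ in $E$.*

*Proof.* The abscissa and the slope will have the same digits, placed in different positions. A few digits of the ordinate will record a quadratic function of them.

*Step 1: construction.* Fix integers $d\ge2$ and $M\ge100d$, and put
$$L=d+3,\qquad D=\lfloor M/(100d)\rfloor .$$
Let $\mathcal G$ consist of the integers $g=d^2\nu+j$ with $\nu\ge1$ and $0\le j<d^2-d$, and write $\nu=\nu(g)$. Elements of $\mathcal G$ with different values of $\nu$ differ by more than $d$. For $g\in\mathcal G$ and $1\le a\le d$, define
$$P(g,a)=Lg-(L-1)a+\nu(g),\qquad Q(g,a)=Lg+(L-1)a,\qquad\Omega(g)=2Lg+\nu(g).$$

The maps $P$ and $Q$ take positive integer values and are injective. For $Q$, write $Q=L(g+a)-a$ and use $d<L$. For $P$, write $P=L(g-a)+a+\nu(g)$. This gives injectivity for fixed $\nu$, and the ranges of $g-a$ belonging to successive values of $\nu$ are disjoint and increasing.

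A *code* is an array $\alpha=(\alpha_{g,a})$ with entries in $\{0,\dots,D\}$, indexed by $\mathcal G\times\{1,\dots,d\}$. Entries with other indices are understood to be zero. Write $\alpha_g=(\alpha_{g,1},\dots,\alpha_{g,d})$, and put
$$s(\alpha)=\sum_{g,a}\alpha_{g,a}M^{-P(g,a)},\qquad\theta(\alpha)=\sum_{g,a}\alpha_{g,a}M^{-Q(g,a)} .$$
Both numbers lie in $[0,1]$, and $s(\alpha)$ determines $\alpha$. For $G\in\mathcal G$, let $\theta_G(\alpha)$ be the part of the second sum with $g<G$, and let
$$q_G(\alpha)=\frac12|\alpha_G|^2+\frac1M\sum_a\alpha_{G,a}\alpha_{G+1,a+1}.$$
Define $E$ to be the set of points $(s(\alpha),y)$ with $y\in[0,1]$ such that
$$M^{\Omega(G)}\big(y-\theta_G(\alpha)s(\alpha)\big)-q_G(\alpha)\in M^3\mathbb Z+[0,2/M]\qquad\text{for all }G\in\mathcal G.\tag{3.3}$$
The code space is compact and the conditions are closed, so $E$ is compact. We assign the slope $\theta(\alpha)$ to each point with abscissa $s(\alpha)$.

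*Step 2: dimension.* Since $P(g+d^2,a)=P(g,a)+Ld^2+1$, the values of $P$ have density $(d^3-d^2)/(Ld^2+1)$ in $\mathbb N$. Thus (D) gives a lower bound for the dimension of the set of abscissas.

Fix $\alpha$. For each $G$, condition (3.3) asks that $M^{\Omega(G)}y$ belong, modulo $M^3$, to a closed interval of length $2/M$. Such an interval contains one of the form $[j/M,(j+1)/M]$. The condition can therefore be met by prescribing the four digits of $y$ in positions $\Omega(G)-2,\dots,\Omega(G)+1$. Successive values of $\Omega$ differ by at least $2L$, so these blocks are disjoint and have upper density at most $2/L$. By (D) and (M),
$$\dim E\ge\frac{d^3-d^2}{Ld^2+1}\cdot\frac{\log(D+1)}{\log M}+1-\frac2L .$$
This exceeds $\tau$ if we take first $d$ and then $M$ large.

*Step 3: products of digits.* Inequality (3.2) is trivial when $s=s'$. Otherwise let $\alpha,\alpha'$ be the codes of $z,z'$, and let $G$ be the first index with $\alpha_G\ne\alpha'_G$. Use $\Delta$ for primed minus unprimed quantities. Then $\theta_G(\alpha)=\theta_G(\alpha')$, and
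$$S:=M^{\Omega(G)}\big(\theta(\alpha)-\theta_G(\alpha)\big)\Delta s=\sum_{g,g'\ge G}\ \sum_{a,a'}\alpha_{g',a'}\,\Delta\alpha_{g,a}\,M^{-e},$$
where $e=P(g,a)+Q(g',a')-\Omega(G)$. Put
$$l=(g-G)+(g'-G)\geq 0,\qquad\lambda=l+a'-a .$$
Then
$$e=(L-1)\lambda+l+\nu(g)-\nu(G).$$
If $\lambda\le0$, then $l\le d-1$, and hence $\nu(g)=\nu(G)$. For each $l$ there are at most $l+1$ pairs $(g,g')$. We distinguish four kinds of terms.

- If $\lambda\le-1$, then $e\le-(L-1)+d-1=-3$. These finitely many terms belong to $M^3\mathbb Z$.
- If $\lambda\ge1$, then $e\ge4+l$. These terms have total absolute value at most $d^2D^2\sum_{l\ge0}(l+1)M^{-4-l}\le1/100$.
- If $\lambda=0$ and $l\ge2$, then $e=l$. These terms have total absolute value at most $dD^2\sum_{l\ge2}(l+1)M^{-l}\le1/100$.
- The terms with $\lambda=0$ and $l\le1$ sum to
$$S_0=\langle\alpha_G,\Delta\alpha_G\rangle+\frac1M\sum_a\alpha_{G,a}\Delta\alpha_{G+1,a+1}+\frac1M\sum_a\alpha_{G+1,a-1}\Delta\alpha_{G,a}.$$

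Thus $S-S_0\in M^3\mathbb Z+[-2/100,2/100]$.

*Step 4: separation.* Expanding $\Delta q_G$ gives
$$\Delta q_G-S_0=\frac12|\Delta\alpha_G|^2+\frac1M\sum_a\Delta\alpha_{G,a}\big(\alpha'_{G+1,a+1}-\alpha_{G+1,a-1}\big).$$
The entries of $\Delta\alpha_G$ are integers. The last term therefore has absolute value at most
$$\frac DM\sum_a|\Delta\alpha_{G,a}|\le\frac1{100}|\Delta\alpha_G|^2 .$$
Also $1\le|\Delta\alpha_G|^2\le dD^2\le M^2$.

Subtracting the two instances of (3.3), we find that
$$M^{\Omega(G)}\big(\Delta y-\theta(\alpha)\Delta s\big)\in\Delta q_G-S+M^3\mathbb Z+[-2/M,2/M].$$
By Step 3 and the preceding bounds, the left-hand side belongs to $M^3\mathbb Z+[1/4,M^2]$. Hence
$$|\Delta y-\theta(\alpha)\Delta s|\ge\tfrac14M^{-2LG-\nu(G)}.\tag{3.4}$$

On the other hand, $s$ and $s'$ have the same digits before position $P(G,d)$. Thus
$$|\Delta s|\le M^{1+(L-1)d}\,M^{-LG-\nu(G)}.\tag{3.5}$$
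Since $G\le2d^2\nu(G)$, the number $\eta=(2Ld^2+1)^{-1}$ satisfies
$$2LG+\nu(G)\le(2-\eta)\big(LG+\nu(G)\big).$$
Now (3.2) follows from (3.4) and (3.5). □

THEOREM 3.5. (i) *There are a compact set $E\subseteq\mathbb R^2$ with $\dim E=2$ and lines $\ell_z\ni z$, $z\in E$, such that*
$$\operatorname{dist}(z',\ell_z)\ge|z'-z|^2\qquad(z,z'\in E).$$
*Moreover, for each $z\in E$, the ratio of the left-hand side to the right-hand side tends to $\infty$ as $z'\to z$ in $E\setminus\{z\}$.*

(ii) *For every $p\ge2$ there is a mapping $F:\mathbb R^p\to2^{\mathbb R^p}$ with compact graph whose critical values of order two form a set of dimension $p$. More precisely, at each value $y_0$ there is a hyperplane $H$ through the origin such that, for the unique $x_0\in F^{-1}(y_0)$,*
$$V^2(F,x_0,y_0,v)=\emptyset$$
*for all $v\in H$ outside a subspace of dimension $p-2$.*

*Proof.* (i) In a set given by Lemma 3.4, let $\ell_z$ have slope $\theta(z)$. The left-hand side $\rho$ of (3.2) satisfies $\rho\le2$ and $|z'-z|\le\rho+2|s'-s|$. It follows that
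$$\operatorname{dist}(z',\ell_z)\ge c|z'-z|^{2-\eta}.$$
Thus the ratio in (i) has a positive lower bound on this set and tends to infinity on approach to each point. Shrinking the set by a factor $\lambda$ multiplies the ratio by $1/\lambda$.

For $j\ge2$, choose such a set $E_j$ with $\dim E_j>2-1/j$, and put
$$E'_j=(0,2^{-j})+\lambda_jE_j .$$
Here $0<\lambda_j\le2^{-j}/20$ is so small that the ratio is at least $1$ within $E_j'$. Let $E=\{0\}\cup\bigcup_jE'_j$, with $\ell_0$ horizontal. This set is compact and has dimension two.

Suppose that one of $z,z'$ belongs to $E'_j$ and the other is $0$ or belongs to a later piece. Then
$$|s'-s|\le0.05\cdot2^{-j},\qquad0.475\cdot2^{-j}\le|y'-y|\le1.05\cdot2^{-j}.$$
All slopes lie in $[0,1]$, so the ratio is at least $2^j/4\ge1$. This proves the inequality, and also the limit at the origin. The limit at any other point involves only its own piece.

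(ii) Let $F$ be the identity restricted to $E\times[0,1]^{p-2}$, a set of dimension $p$. Fix $y_0=(z,\zeta)$ in this set, and put $H=(\ell_z-z)\times\mathbb R^{p-2}$. Let $v=(v',v'')\in H$ with $v'\ne0$.

If $V^2(F,y_0,y_0,v)$ were nonempty, there would be $t_n\to0^+$ and $z_n\in E$ with $z_n=z+t_nv'+O(t_n^2)$. Then $\operatorname{dist}(z_n,\ell_z)=O(t_n^2)$, while $|z_n-z|/t_n\to|v'|>0$. This contradicts the limit in (i). □

*Remark* 3.1. The logarithm in Proposition 3.2 cannot be replaced by a power of $1/r$. Take $p=m=2$, $k=1$, $w=0$, $R=2$, $\varepsilon=1/4$, and $E$ as in Theorem 3.5(i). For every $z\in E$, the set $\Gamma(z)$ contains all $v$ parallel to $\ell_z$ with $1\le|v|\le2$. Hence $A=E$, which has dimension two.

*Remark* 3.2. The exponent two is the smallest one compatible with full dimension. Suppose that a bounded set $E$ satisfies (3.2) with a fixed exponent $\kappa\in(1,2)$ in place of $2-\eta$. Then $\dim E\le3-2/\kappa<2$.

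To see this, put $h=r^\kappa$ and divide the slopes into $O(r/h)$ intervals of length $h/r$. For each interval, cover the corresponding points by $O(1/h)$ parallel strips of vertical width $h$, with slope in that interval. Two of these points in one strip satisfy
$$c|\Delta s|^\kappa\le h+(h/r)|\Delta s|,$$
so $|\Delta s|=O(r)$. Hence $E$ is covered by $O(r^2h^{-3})=O(h^{-3+2/\kappa})$ squares of side $h$.

## 4. Corollaries

For mappings into the plane, Theorem 3.3 takes the usual form of a Sard theorem.

COROLLARY 4.1. *Let $X$ be separable and let $F:X\to2^{\mathbb R^2}$ be arbitrary. For almost every $y_0$,*
$$V^m(F,x_0,y_0,v,0,\dots,0)=\mathbb R^2$$
*for all $x_0\in F^{-1}(y_0)$, all $v\in\mathbb R^2$ and all $m\ge2$. In particular, all second-order variational sets at $y_0$ equal $\mathbb R^2$. Already for $m=2$, the exceptional set can have dimension two.*

*Proof.* Combine Theorem 3.3, Remark 2.2 and Theorem 3.5(ii). □

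The images of contingent derivatives do not have this property, even for $C^1$ mappings.

EXAMPLE 4.1. *Whitney [18] constructed a $C^1$ function $f:\mathbb R^2\to\mathbb R$ whose classical critical values contain an interval. Let $F(x',x'')=(f(x'),f(x''))$. Every point of some square is attained at a point where $F'=0$. There the first-order contingent derivative has image $\{0\}$, and every second-order contingent derivative with respect to $(u_1,v_1)$, $v_1\neq0$, has empty image. Corollary 4.1 nevertheless applies.*

Next we consider separation relations of the form used in [11, Theorem 3.3]. We write them for $F$ itself and impose them on only a part of the boundary of the cone, so that no first-order relation is presupposed.

COROLLARY 4.2. *Let $X$ be separable and let $F:X\to2^{\mathbb R^p}$ be arbitrary. Let $N$ be the set of $y_0$ for which there exist $x_0\in F^{-1}(y_0)$, $m\ge2$, a closed convex cone $C\ne Y$ with nonempty interior, and a nonempty relatively open set $O\subseteq-\operatorname{bd}C$ such that*
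$$V^m(F,x_0,y_0,u,0,\dots,0)\cap-\operatorname{int}C(u)=\emptyset\qquad(u\in O).$$
*Then $N$ is a null set. It can have dimension $p$, even if we require $m=2$ and $V^1(F,x_0,y_0)=Y$.*

*Proof.* Every $u\in O$ is a critical direction, because $\operatorname{int}C(u)\ne\emptyset$. Since $\mathcal H^{p-1}(O)>0$, Theorem 3.3 applies.

For the last assertion use Theorem 3.5(ii), with $C$ a half-space bounded by $H$. By Proposition 2.3(i), the values with $V^1\ne Y$ form a set of dimension at most $p-1$. Removing them does not lower the dimension. □

The results also have a purely geometric form.

COROLLARY 4.3. *Let $E\subseteq\mathbb R^2$ be any set. The points $z\in E$ for which there are a unit vector $v$ and constants $m,\varepsilon>0$, all depending on $z$, with*
$$\operatorname{dist}(z+tv,E)\ge\varepsilon t^m\qquad(0<t\le\varepsilon)$$
*form a null set. In particular, an open planar set has null boundary if each boundary point is the tip of a straight interior power cusp.*

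*Proof.* We may increase $m$ to an integer at least two. Apply Corollary 4.1 and Remark 2.1(i), with $w=0$, to the identity restricted to $E$. For the last assertion, take $E$ to be the complement of the open set. □

*Remark* 4.1. Cusps cannot be replaced by rays. Nikodym's set [14] contains a compact set $K$ of positive measure in which each point lies on a line missing the rest of $K$. At every point of $K\times[0,1]^{p-2}$, the directions of rays avoiding this product form a set of positive $\mathcal H^{p-1}$-measure. Corollary 4.3 shows that, at almost every point of $K$, the set $K$ approaches every ray faster than any given power, along some sequence of scales.

Separability is also needed. If $X$ contains a uniformly separated set of cardinality continuum, a bijection from that set onto $Y$ has $V^1=\{0\}$ at every value.

*Remark* 4.2. Two stronger statements are not proved here. For $p\ge3$, we do not know whether almost every value has no critical direction at all. For $p=2$ and $m\ge3$, we do not know whether $\operatorname{Cr}^m_{m-1}(F,y_0)$ is empty for almost every $y_0$, that is, whether Corollary 4.1 extends to arbitrary $v_2,\dots,v_{m-1}$. In both cases Theorem 3.3 shows that the set in question is null for Hausdorff measure of codimension one.

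## REFERENCES

[1] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA, 32 (1946), pp. 331–332.

[2] H. Brezis and T. Gallouet, *Nonlinear Schrödinger evolution equations*, Nonlinear Anal., 4 (1980), pp. 677–681.

[3] A. Chang, M. Chen, S. Guo, M. Shen, T. Yang, and J. Zahl, *On planar Nikodym-type sets*, arXiv:2609.39217, 2026.

[4] A. Cohen, C. Pohoata, and D. Zakharov, *Lower bounds for incidences*, Invent. Math. (2025); arXiv:2409.07658.

[5] A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math., 99 (1977), pp. 1–22.

[6] D. Dąbrowski, M. Goering, and T. Orponen, *On the dimension of $s$-Nikodým sets*, preprint, 2024.

[7] K. J. Falconer, *Continuity properties of $k$-plane integrals and Besicovitch sets*, Math. Proc. Cambridge Philos. Soc., 87 (1980), pp. 221–226.

[8] K. J. Falconer, *Fractal geometry: mathematical foundations and applications*, 2nd ed., Wiley, Chichester, 2003.

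[9] Z. Hunter, C. Pohoata, J. Verstraëte, and S. Zhang, *Large point-line matchings and small Nikodym sets*, arXiv:2601.19879, 2026.

[10] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., 335 (2007), pp. 882–901.

[11] P. Q. Khanh and N. D. Tuan, *Variational sets of multivalued mappings and a unified study of optimality conditions*, J. Optim. Theory Appl., 139 (2008), pp. 47–65.

[12] A. Logunov and D. Zakharov, *A fractal-like configuration of point-line pairs for the minimal distance problem*, arXiv:2511.10509, 2025.

[13] P. Mattila, *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press, Cambridge, 1995.

[14] O. Nikodym, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math., 10 (1927), pp. 116–168.

[15] C. Pohoata, *The sharp exponent for the minimal distance problem*, arXiv:2607.20422, 2026.

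[16] S. Saks, *Theory of the integral*, 2nd ed., Monografie Matematyczne, Warsaw, 1937.

[17] A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., 48 (1942), pp. 883–890.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
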